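# Stable Limit Laws for Conditional Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which non-degenerate distributions can arise as almost sure conditional limits of additive functionals of Conditional Markov Chains with finitely many labels and ergodic observations. The centering and scaling may depend arbitrarily on the observations. If the functional has a moment of some positive order, the limit must be stable. If it has a moment of order $s\ge1$ and the features have an exponential moment of order $\theta\ge0$, the attainable limits are exactly the stable laws of index at least $\min\{2,\ s(1+2\theta)/(s+2\theta)\}$. When this number equals 2, the Central Limit Theorem holds. It follows that the constant 3 in the moment condition of Sinn and Chen (2013) can be lowered to 1/2 and no further. It also follows that every stable law of index at least 1 arises from counting the visits of a two-label chain to one label.

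## 1 INTRODUCTION

Conditional Markov Chains are the linear-chain case of the Conditional Random Fields of Lafferty et al. (2001). Sinn and Chen (2013) proved that the sums $\sum_{t=1}^n g(X_t)\mathbf 1(Y_t=i)$ are asymptotically normal conditional on almost every realization of ergodic observations $\boldsymbol X$, provided that

$$\mathbb E|g(X_0)|^{2p}<\infty,\qquad \mathbb E\exp(3qF(X_0))<\infty,\qquad \tfrac1p+\tfrac1q=1. \tag{1}$$

Here $F$ is the total size of the weighted features. The constant 3 is inherited from a theorem of Dobrushin (1956), in which it is sharp.

This paper shows that the sharp constant in (1) is 1/2, and it identifies all non-degenerate limit laws that can occur below this threshold. For bounded functionals, the limits compatible with $\mathbb E\exp(\theta F(X_0))<\infty$, where $0\le\theta<1/2$, are precisely the stable laws of index $\alpha\ge1+2\theta$.

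Central Limit Theorems for Markov chains in random environments go back to Cogburn (1991) and Kifer (1998). Kifer's criterion involves sums up to a return time of the environment, and Hafouta (2026) verifies it under an upper $\psi$-mixing assumption. Finer limit theorems under uniform ellipticity or uniform mixing of the chain are given by Dolgopyat and Sarig (2023) and Hafouta et al. (2026). These works concern normal limits. Stable limits are known for heavy-tailed functionals of homogeneous chains (Jara et al., 2009) and, conditionally on the environment, of random maps (Aimino et al., 2024). We are not aware of an earlier classification of the conditional limits, or of conditional stable limits for a bounded functional of a finite-state chain in an ergodic environment.

Two comparisons put the classification in context. Without stationarity, occupation times of two-state chains can have Beta limits (Engländer and Volkov, 2018). For unconditional sums of general ergodic processes, any limit law is possible (Thouvenot and Weiss, 2012).

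The proofs build on several known ideas. The proof of stability adapts Lévy's splitting argument to random normalizations. The moment bound is a block version of the martingale decomposition of Sethuraman and Varadhan (2005). Long stretches of rarely changing labels appear in the Bernstein–Dobrushin example reviewed there, and renewal counterexamples appear in Davydov (1973). In related trap models, a few traps dominate the sum and no almost sure conditional limit exists (Peterson and Zeitouni, 2009). Our construction avoids this by activating each stretch with a slowly vanishing probability.

Section 2 introduces the model. Section 3 states the results and proves the restrictions on the limit laws and the Central Limit Theorem. Section 4 constructs the stable limits, and Section 5 concludes.

## 2 CONDITIONAL MARKOV CHAINS

**Preliminaries.** The observations $\boldsymbol X=(X_t)_{t\in\mathbb Z}$ take values in a metric space $\mathcal X$, and the labels $(Y_t)_{t\in\mathbb Z}$ in a finite set $\mathcal Y$. The shift on sequences is denoted by $\tau$. For a measurable $g:\mathcal X\times\mathcal Y\to\mathbb R$, put

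$$g_t=g(X_t,Y_t),\qquad S_n=\sum_{t=1}^n g_t,\qquad G(x)=\max_y g(x,y)-\min_y g(x,y).$$

If $g(x,y)=g(x)\mathbf 1(y=i)$ and there are at least two labels, then $G=|g|$. The following assumptions are made throughout.

**(A1)** The feature functions $\boldsymbol f(x,i,j)$ and the weights $\boldsymbol\lambda$ are finite.

**(A2)** $\boldsymbol X$ is stationary and ergodic.

**(A3)** $\mathbb P(G(X_0)>0)>0$.

**Definition.** Let $\boldsymbol M(x)$ be the matrix with entries $m(x,i,j)=\exp(\boldsymbol\lambda^T\boldsymbol f(x,i,j))$. Given $\boldsymbol X=\boldsymbol x$, the label law $\mathbb P_{\boldsymbol x}$ is the limit, over growing windows, of the distributions proportional to $\prod_t m(x_t,y_{t-1},y_t)$. For a positive matrix $\boldsymbol\pi$, let

$$\phi(\boldsymbol\pi)=\min_{i,j,k,l}\frac{\pi_{ik}\pi_{jl}}{\pi_{jk}\pi_{il}},$$

and define

$$F(x)=\sum_{i,j}|\boldsymbol\lambda^T\boldsymbol f(x,i,j)|,\qquad \xi(x)=\phi(\boldsymbol M(x))^{-1/2}.$$

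Each ratio in $\phi$ either equals 1 or involves four different entries. Hence $1\le\xi\le e^{F/2}$. We write $G_t=G(x_t)$ and $\xi_t=\xi(x_t)$.

**Properties.** On a shift-invariant set of sequences $\boldsymbol x$ of probability one, the limit $\mathbb P_{\boldsymbol x}$ exists and has the following properties (Sinn and Poupart, 2011; Sinn and Chen, 2013, Section 2).

**(P1)** The labels form a Markov chain whose transition matrix $\boldsymbol P_t$ from time $t-1$ to time $t$ satisfies $\phi(\boldsymbol P_t)=\phi(\boldsymbol M(x_t))$. The shifted labels have law $\mathbb P_{\tau\boldsymbol x}$.

**(P2)** Given the labels at all times of one parity, the remaining labels are independent. The conditional probability of $Y_t=y$ is then proportional to $m(x_t,Y_{t-1},y)\,m(x_{t+1},y,Y_{t+1})>0$.

The contraction coefficient $\gamma(\boldsymbol\pi)$ of a Markov kernel is the largest total variation distance between two of its rows. The next bound is a weak form of Birkhoff's contraction inequality (see Seneta, 2006).

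**Proposition 1.** *We have $\gamma(\boldsymbol P_t)\le1-1/\xi_t$.*

*Proof.* Take two rows $p,q$ of $\boldsymbol P_t$, and write $\phi=\phi(\boldsymbol P_t)$. Put $A=\{k:p_k\ge q_k\}$, $a=q(A)$, $b=p(A^c)$ and $o=a+b\le1$. The distance between the rows is $1-o$. Summing $q_kp_l\ge\phi p_kq_l$ over $k\in A$ and $l\notin A$ gives $ab\ge\phi(1-a)(1-b)$. Since $ab\le o^2/4$, this implies $o^2\ge\phi(2-o)^2\ge\phi$. □

Let $\rho(t,u)=\exp(-\sum_{t<k\le u}1/\xi_k)$ for $t\le u$. Contraction coefficients are submultiplicative. Therefore every bounded real function $H$ of the labels at times $\ge u$ satisfies

$$\operatorname{osc}\,\mathbb E_{\boldsymbol x}[H\mid Y_k,\ k\le t]\ \le\ \rho(t,u)\operatorname{osc}H, \tag{2}$$

where $\operatorname{osc}$ denotes supremum minus infimum.

## 3 LIMIT THEOREMS

### 3.1 Classical Results

We use the following case of Dobrushin's theorem (Sethuraman and Varadhan, 2005, Theorem 1.1).

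**Theorem 1.** *Let $(U_j)$ be a Markov chain whose kernels have contraction coefficients at most $\gamma<1$. Let $h_j$ be uniformly bounded functions with $\sum_j\operatorname{Var}h_j(U_j)=\infty$. Then the standardized partial sums of $h_j(U_j)$ converge in law to $\mathcal N(0,1)$.*

We also need three facts from Feller (1971, Chapters VI, VIII and XVII). Two laws have the same *type* if they differ by an increasing affine map.

- **Convergence of types.** If $(V_n-a_n)/b_n\to Z$ and $(V_n-a_n')/b_n'\to W$ in law, with both limits non-degenerate, then $b_n/b_n'\to w\in(0,\infty)$ and $W\overset d=wZ+\text{const}$.
- **Stable laws.** Let $Z'$ be an independent copy of a non-degenerate $Z$. Then $Z$ is stable if and only if $Z+cZ'$ has the type of $Z$ for every $c>0$. In that case $uZ+vZ'\overset d=(u^\alpha+v^\alpha)^{1/\alpha}Z+\text{const}$ for $u,v\ge0$, where $\alpha\in(0,2]$ is the index. For $\alpha<2$, the type is determined by $\alpha$ and the share $\omega\in[0,1]$ that the Lévy measure gives to the right tail.
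- **Attraction.** Let $T_j$ be i.i.d., with $\mathbb P(|T_1|>z)$ regularly varying of index $-\alpha\in(-2,0)$ and $\mathbb P(T_1>z)/\mathbb P(|T_1|>z)\to\omega$. If $N\mathbb P(|T_1|>B_N)$ has a positive finite limit, then for suitable constants $A_N$ the variables $(T_1+\dots+T_N-A_N)/B_N$ converge in law to a stable law of type $(\alpha,\omega)$.

### 3.2 Main Results

A non-degenerate distribution $\nu$ is called a **conditional limit law** of a model if there are measurable functions $a_n(\boldsymbol x)$ and $b_n(\boldsymbol x)>0$ such that, for almost every $\boldsymbol x$,

$$\frac{S_n-a_n(\boldsymbol x)}{b_n(\boldsymbol x)}\ \xrightarrow{d}\ \nu\qquad\text{under }\mathbb P_{\boldsymbol x}.$$

For $s\in[1,\infty]$ and $\theta\in[0,\infty)$, let $\mathcal C(s,\theta)$ be the class of models that satisfy (A1)–(A3), $G(X_0)\in L^s$ and $\mathbb E\exp(\theta F(X_0))<\infty$. Put

$$r(s,\theta)=\frac{s(1+2\theta)}{s+2\theta},\qquad r(\infty,\theta)=1+2\theta .$$

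**Theorem 2.** *(i) If $r(s,\theta)\ge2$, every model in $\mathcal C(s,\theta)$ satisfies, for almost every $\boldsymbol x$,*

$$\frac{\operatorname{Var}_{\boldsymbol x}S_n}{n}\to\sigma^2,\qquad \frac{S_n-\mathbb E_{\boldsymbol x}S_n}{\sqrt n}\ \xrightarrow{d}\ \mathcal N(0,\sigma^2), \tag{3}$$

*where $\sigma^2=\sum_{k\in\mathbb Z}\mathbb E[\operatorname{Cov}(g_0,g_k\mid\boldsymbol X)]\in(0,\infty)$.*

*(ii) If $r(s,\theta)<2$, then $\nu$ is a conditional limit law of some model in $\mathcal C(s,\theta)$ if and only if $\nu$ is stable with index in $[r(s,\theta),2]$. Each such law is attained with two labels, non-random $b_n$, and a functional $g(x)\mathbf 1(y=1)$. For $s=\infty$ one can take $g(x)\equiv1$.*

For conjugate exponents $p,q\in(1,\infty)$, the inequality $r(2p,\theta)\ge2$ is equivalent to $\theta\ge q/2$. So for every such $p$, the coefficient $3q$ in (1) can be replaced by $q/2$ and by nothing smaller.

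Part (i) and the necessity in part (ii) follow from the next theorem. The examples are constructed in Section 4.

**Theorem 3.** *Suppose that (A1)–(A3) hold and that, for some $r\in(0,2]$,*

$$\mathbb E\big[G(X_0)^r\,\xi(X_0)^{\max(r-1,0)}\big]<\infty. \tag{4}$$

*(i) Every conditional limit law is stable with index at least $r$.*

*(ii) If $r=2$, then (3) holds, with $\sigma^2\in(0,\infty)$ as in Theorem 2.*

### 3.3 Proofs

Subtracting a function of $x$ from $g$ only changes the centering, so we assume $0\le g(x,y)\le G(x)$. We first establish four lemmas.

**Lemma 1.** *There is a universal constant $C$ such that, for $1\le r\le2$,*

$$\mathbb E_{\boldsymbol x}|S_n-\mathbb E_{\boldsymbol x}S_n|^r\le C\sum_{t=1}^nG_t^r\xi_t^{r-1}, \tag{5}$$

$$\sum_{1\le t\le u\le n}G_tG_u\,\rho(t,u)\le C\sum_{t=1}^nG_t^2\xi_t. \tag{6}$$

*Both bounds remain valid if $g_t$ and $G_t$ are set to zero on a set of times determined by $\boldsymbol x$.*

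*Proof.* Split $\{1,\dots,n\}$ into consecutive intervals $I_1,I_2,\dots$, closing each as soon as its sum of $1/\xi_t$ reaches 1. All these sums are below 2, and all except possibly the last are at least 1. Let $W_j=\sum_{t\in I_j}G_t$. Hölder's inequality gives

$$W_j^r\le\Big(\sum_{t\in I_j}G_t^r\xi_t^{r-1}\Big)\Big(\sum_{t\in I_j}\xi_t^{-1}\Big)^{r-1}\le2\sum_{t\in I_j}G_t^r\xi_t^{r-1}.$$

For $t\in I_j$ and $u\in I_i$ with $t\le u$, we have $\rho(t,u)\le e^{1-(i-j)}$. Hence the left side of (6) is at most $\sum_{j\le i}e^{1-(i-j)}W_jW_i\le C\sum_jW_j^2$, which proves (6).

Let $\mathcal F_j$ be generated by the labels in $I_1\cup\dots\cup I_j$, with $\mathcal F_0$ trivial. Put $D_j=\mathbb E_{\boldsymbol x}[S_n\mid\mathcal F_j]-\mathbb E_{\boldsymbol x}[S_n\mid\mathcal F_{j-1}]$. For $i\ge j$, the oscillation of $\mathbb E_{\boldsymbol x}[\sum_{t\in I_i}g_t\mid\mathcal F_j]$ is at most $e^{1-(i-j)}W_i$, by (2). Thus

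$$|D_j|\le\sum_{i\ge j}e^{1-(i-j)}W_i,$$

and Young's convolution inequality yields $\sum_j\|D_j\|_\infty^r\le C\sum_jW_j^r$. Now (5) follows from the martingale inequality $\mathbb E|\sum D_j|^r\le2\sum\mathbb E|D_j|^r$ of von Bahr and Esseen (1965). The same argument applies when some summands are set to zero. □

In Lemmas 2–4, $\nu$ is a conditional limit law, and $Z,Z'$ are independent with law $\nu$. No moment assumption is made.

**Lemma 2.** *Almost surely, $b_n\to\infty$. If $\nu$ has unbounded support, then also $b_{n+1}/b_n\to1$ almost surely.*

*Proof.* Let $\psi_t(\zeta)$ be the maximum, over the two neighboring labels, of the modulus of the conditional characteristic function of $g_t$. Applying (P2) with both parities gives

$$|\mathbb E_{\boldsymbol x}e^{\mathrm i\zeta S_n}|^2\le\prod_{t=1}^n\psi_t(\zeta).$$

Choose $K$ with $\mathbb P(0<G_0\le K)>0$. For $0<\zeta<2\pi/K$, we have $\psi_t(\zeta)<1$ whenever $0<G_t\le K$. By the ergodic theorem, the product tends to zero almost surely for all rational $\zeta$ in this range. So $S_n-a_n$ has no tight subsequence, and $b_n\to\infty$.

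Now fix $\boldsymbol x$, and suppose that along a subsequence the ratio $c_n$ of the smaller to the larger of $b_n,b_{n+1}$ tends to $c<1$. Of the normalized sums at times $n$ and $n+1$, let $Z_n^+$ be the one with the larger scale and $Z_n^-$ the other. Then

$$Z_n^+=c_nZ_n^-+V_n,$$

where $V_n$ is a function of $Y_{n+1}$ and so takes at most $|\mathcal Y|$ values. The triple $(Z_n^+,Z_n^-,V_n)$ is tight. A joint subsequential limit satisfies $Z^+=cZ^-+V$ with $Z^\pm\sim\nu$. The support of $V$ has at most $|\mathcal Y|$ points, so $|V|\le K'$ for some constant $K'$. Therefore

$$\mathbb P(|Z|>z)\le\mathbb P(c|Z|>z-K').$$

If $c=0$, then $Z$ is bounded. If $c>0$, the iterates of $z\mapsto(z-K')/c$ tend to infinity for every $z>K'/(1-c)$, and again $Z$ is bounded. □

By ergodicity, $\rho(0,n)\to0$ almost surely. Egorov's theorem therefore provides a set $\Gamma$ of sequences, of positive probability, on which the following convergences are **uniform**:

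- the law of $(S_n-a_n)/b_n$ tends to $\nu$ in the Lévy metric;
- $b_n\to\infty$ and $\rho(0,n)\to0$;
- $b_{n+1}/b_n\to1$, if $\nu$ has unbounded support.

After removing a set of small probability, we may assume that, for each fixed $n$, the functions $b_n$ and $G_1+\dots+G_n$ are bounded on $\Gamma$. After removing a null set, every point of $\Gamma$ returns to $\Gamma$ infinitely often under $\tau$.

**Lemma 3.** *Let $m_j,k_j\to\infty$, and suppose that $\boldsymbol x^j$ and $\tau^{m_j}\boldsymbol x^j$ lie in $\Gamma$. Put $u_j=b_{m_j}(\boldsymbol x^j)$ and $v_j=b_{k_j}(\tau^{m_j}\boldsymbol x^j)$. Suppose that $(u_j,v_j)/d_j\to(u,v)\ne(0,0)$ for some $d_j>0$. Then $b_{m_j+k_j}(\boldsymbol x^j)/d_j\to w$ for some $w\in(0,\infty)$, and*

$$uZ+vZ'\overset d=wZ+\text{const}. \tag{7}$$

*Proof.* Under $\mathbb P_{\boldsymbol x^j}$, consider

$$U_j=\frac{S_{m_j}-a_{m_j}(\boldsymbol x^j)}{u_j},\qquad V_j=\frac{S_{m_j+k_j}-S_{m_j}-a_{k_j}(\tau^{m_j}\boldsymbol x^j)}{v_j}.$$

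Both converge in law to $\nu$, by uniformity on $\Gamma$.

Fix $K$ and delete the first $K$ summands from $V_j$. This changes $V_j$ by at most $\sup_\Gamma(G_1+\dots+G_K)/v_j$, which tends to zero. By (2), the joint characteristic function of $U_j$ and the shortened $V_j$ differs from the product of the marginal ones by at most $4\sup_\Gamma\rho(0,K)$. Letting $j\to\infty$ and then $K\to\infty$ shows that $(U_j,V_j)\to(Z,Z')$ in law.

Thus $S_{m_j+k_j}$, suitably centered and divided by $d_j$, converges to $uZ+vZ'$. With its own normalization it converges to $Z$, since $\boldsymbol x^j\in\Gamma$. Convergence of types gives the claim. □

**Lemma 4.** *Let $K>1$ be such that (7), with $u,v\ge0$ and $w>0$, always implies $w>K\min(u,v)$. Then, almost everywhere on $\Gamma$,*

$$\limsup_{n\to\infty}\frac{\log b_n}{\log n}\ge\log_2K .$$

*Proof.* There is an $N$ such that

$$b_{m+k}(\boldsymbol x)\ge K\min\{b_m(\boldsymbol x),\,b_k(\tau^m\boldsymbol x)\} \tag{8}$$

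whenever $m,k\ge N$ and $\boldsymbol x,\tau^m\boldsymbol x\in\Gamma$. Otherwise, take a sequence of violations with $m_j,k_j\to\infty$, and apply Lemma 3 along a subsequence with $d_j=\max(u_j,v_j)$. This gives $w\le K\min(u,v)$, a contradiction.

Let $R_j(\boldsymbol x)\ge j$ be the $j$th return time to $\Gamma$, and put $\ell_j=\inf_{\boldsymbol x\in\Gamma}b_{R_j(\boldsymbol x)}(\boldsymbol x)$. Increasing $N$ if necessary, we have $\ell_N\ge1$. Since

$$R_{2j}(\boldsymbol x)=R_j(\boldsymbol x)+R_j(\tau^{R_j(\boldsymbol x)}\boldsymbol x),$$

inequality (8) gives $\ell_{2j}\ge K\ell_j$ for $j\ge N$. Hence $\ell_{2^iN}\ge K^i$. The claim follows because $R_j/j\to1/\mathbb P(\boldsymbol X\in\Gamma)$ almost surely. □

**Proof of Theorem 3.** *(i)* If $r\ge1$, then (5) and the ergodic theorem show that $(S_n-\mathbb E_{\boldsymbol x}S_n)/n^{1/r}$ is tight for almost every $\boldsymbol x$. If $r<1$, then $S_n/n^{1/r}$ is tight, because $S_n^r\le\sum_{t\le n}G_t^r$. Since $\nu$ is non-degenerate, in both cases

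$$b_n=O(n^{1/r})\quad\text{almost surely}. \tag{9}$$

Suppose that $\nu$ has bounded support. Comparing variances in (7) gives $u^2+v^2=w^2$. Comparing the diameters of the supports gives $u+v=w$. So $uv=0$, and Lemma 4 applies with every $K>1$. This contradicts (9). Hence $\nu$ has unbounded support, and $b_{n+1}/b_n\to1$ uniformly on $\Gamma$.

Fix $c>0$ and $\boldsymbol x\in\Gamma$. Let $m_j$ be the return times of $\boldsymbol x$ to $\Gamma$, and put $u_j=b_{m_j}(\boldsymbol x)$, so that $u_j\to\infty$. Let $k_j$ be the first $k$ with $b_k(\tau^{m_j}\boldsymbol x)\ge cu_j$. Each $b_k$ is bounded on $\Gamma$, so $k_j\to\infty$. The uniform convergence of the ratios then gives $b_{k_j}(\tau^{m_j}\boldsymbol x)/u_j\to c$. By Lemma 3, $Z+cZ'$ has the type of $Z$. As $c$ was arbitrary, $\nu$ is stable.

Let $\alpha$ be its index. In (7) we then have $w=(u^\alpha+v^\alpha)^{1/\alpha}$, so Lemma 4 applies with every $K\in(1,2^{1/\alpha})$. Comparison with (9) yields $\alpha\ge r$.

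*(ii)* By (2), $|\operatorname{Cov}_{\boldsymbol x}(g_t,g_u)|\le G_tG_u\rho(t,u)$ for $t\le u$. Take expectations in (6), divide by $n$, and let $n\to\infty$. This gives

$$\sum_{k\ge0}\mathbb E[G_0G_k\,\rho(0,k)]\le C\,\mathbb E[G_0^2\xi_0]<\infty .$$

Apply the ergodic theorem to the covariances at each fixed lag, and to the sum of their absolute values beyond a large lag. It follows that $n^{-1}\operatorname{Var}_{\boldsymbol x}S_n\to\sigma^2<\infty$ almost surely.

Let $v_t$ be the minimum, over the two neighboring labels, of the conditional variance of $g_t$. Then $v_t>0$ whenever $G_t>0$. By (P2) with both parities, $2\operatorname{Var}_{\boldsymbol x}S_n\ge\sum_{t\le n}v_t$. Hence $\sigma^2>0$.

Choose $K_0$ with $\mathbb P(\xi_0\le K_0)>0$. Partition $\mathbb Z$ into segments by starting a new segment at every $t$ with $\xi_t\le K_0$. Call a segment, and each of its times, *$K$-regular* if its length is at most $K$ and $G_t\le K$ throughout it. Let $S_n^K$ be the sum of $g_t$ over the $K$-regular times in $\{1,\dots,n\}$. The argument above gives $n^{-1}\operatorname{Var}_{\boldsymbol x}S_n^K\to\sigma_K^2$ for a constant $\sigma_K$. By (5),

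$$\limsup_{n\to\infty}\frac{\operatorname{Var}_{\boldsymbol x}(S_n-S_n^K)}n\le C\,\mathbb E\big[G_0^2\xi_0;\ 0\text{ is not }K\text{-regular}\big]. \tag{10}$$

The right side tends to zero as $K\to\infty$. In particular, $\sigma_K\to\sigma$.

The label words on successive segments form a Markov chain. By Proposition 1, its contraction coefficients are at most $1-1/K_0$. Each segment contributes at most $K^2$ to $S_n^K$. The contribution of a regular segment has variance at least $v_t$ for each of its times $t$, and hence at least $K^{-1}\sum v_t$, summed over the segment. For large $K$, these variances have infinite sum by the ergodic theorem.

Theorem 1 therefore applies. The incomplete segments at the two ends contribute at most $2K^2$, so $(S_n^K-\mathbb E_{\boldsymbol x}S_n^K)/\sqrt n\to\mathcal N(0,\sigma_K^2)$ in law. Letting $K\to\infty$ through the integers and using (10) proves (3). □

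### 3.4 Discussion

**Concentration is not needed.** Sinn and Chen (2013) obtain convergence of the normalized variance under an additional concentration assumption on $\boldsymbol X$. Theorem 3(ii) removes it.

**Some moment is needed.** Assumption (4) cannot be dropped from Theorem 3(i), because a single summand can dominate the sum, as in Darling (1952). Let the $X_t$ be i.i.d. uniform on $(0,1)$, and take $\mathcal Y=\{0,1\}$, $\boldsymbol f=0$ and $g(x,y)=\exp(x^{-9})\mathbf 1(y=1)$.

By the Borel–Cantelli lemma, for all large $n$ the points $X_1,\dots,X_n$ are pairwise at least $n^{-4}$ apart, and the two smallest lie below $n^{-1/2}$. The largest weight $\exp(X_t^{-9})$ then exceeds each of the others by a factor of at least $e^{9n}$. Dividing $S_n$ by this weight gives the conditional limit law Bernoulli$(1/2)$.

## 4 CONSTRUCTION OF THE STABLE LIMITS

**Data-generating model.** Fix $\alpha\in[1,2)$, $\omega\in[0,1]$ and $\kappa\ge0$, and put $\beta=\alpha(1+\kappa)$. Time is divided into independent blocks. Each block has a length $L$ and an independent sign $\eta\in\{-1,1\}$, with

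$$\mathbb P(L=\ell)=c\,\ell^{-1-\beta}(\log\ell)^{-3\beta}\quad(\ell\ge8),\qquad \mathbb P(\eta=1)=\omega .$$

Note that $\mathbb EL<\infty$, also when $\beta=1$.

The observation $x=(\ell,\eta,k)$ records the length and sign of the current block and the position $k\in\{1,\dots,\ell\}$ within it. This defines an irreducible, positive recurrent Markov chain on a countable set. Let $\boldsymbol X$ be its stationary version, which is ergodic. The block containing time 0 has length $\ell$ with probability $\ell\,\mathbb P(L=\ell)/\mathbb EL$.

Put $p_\ell=(\log\ell)^{-2}<1/2$. Take $\mathcal Y=\{0,1\}$, $\boldsymbol\lambda=(1,1)^T$, and

$$\begin{aligned}
f_1(x,i,j)&=\mathbf 1(k=1)\ \eta\log\frac{p_\ell}{1-p_\ell}\ \mathbf 1(j=1),\\
f_2(x,i,j)&=\mathbf 1(k>1)\ \log\big(\ell(\log\ell)^3\big)\ \mathbf 1(i=j),\\
g(x,y)&=\ell^\kappa\,\mathbf 1(y=1).
\end{aligned}$$

**Theorem 4.** *This model satisfies (A1)–(A3) and $\mathbb E\exp\big((\beta-1)F(X_0)/2\big)<\infty$. Moreover, $\mathbb E\,G(X_0)^s<\infty$ whenever $\kappa s\le\beta-1$. Every stable law of type $(\alpha,\omega)$ is a conditional limit law, with $b_n$ a constant multiple of*

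$$B_n=\big(n/(\log n)^{3\beta+2}\big)^{1/\alpha}.$$

*Proof.* **Moments.** Assumptions (A1)–(A3) hold by construction. On a block of length $\ell$ we have $e^{F/2}\le\ell(\log\ell)^3$. Hence

$$\mathbb Ee^{(\beta-1)F(X_0)/2}\le C\sum_\ell\ell^{-\beta}(\log\ell)^{-3\beta}\big(\ell(\log\ell)^3\big)^{\beta-1}=C\sum_\ell\frac1{\ell(\log\ell)^3}<\infty .$$

Likewise, $\mathbb E\,G(X_0)^s\le C\sum_\ell\ell^{\kappa s-\beta}(\log\ell)^{-3\beta}<\infty$ if $\kappa s\le\beta-1$.

**The law of one block.** At the start of a block, $m(x,i,j)$ does not depend on $i$. So the labels in different blocks are independent given $\boldsymbol X$. Call the label 1 *rare* in a block with $\eta=1$, and the label 0 rare in a block with $\eta=-1$.

The matrices inside a block have constant row sums. Consequently the first label is rare with probability $p_\ell$, and at each later step the label switches independently with probability $1/(1+\ell(\log\ell)^3)$. Let $Q$ be the number of rare labels in the block. Its law given $L$ does not depend on $\eta$, and

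$$p_\ell\big(1-(\log\ell)^{-3}\big)\le\mathbb P(Q=\ell\mid L=\ell)\le\mathbb P(Q\ne0\mid L=\ell)\le p_\ell+(\log\ell)^{-3}\le2p_\ell. \tag{11}$$

Up to a function of $\boldsymbol X$, the block contributes $T=\eta L^\kappa Q$ to the sum. Put $H=L^{1+\kappa}$, so that $|T|\le H$, with equality if $Q=L$. By (11), as $z\to\infty$,

$$\mathbb P(|T|>z)\sim\mathbb E[p_L;\,H>z]\sim c'z^{-\alpha}(\log z)^{-3\beta-2}.$$

The sign $\eta$ is independent of $|T|$.

Number the blocks so that block 0 contains time 0. Unconditionally, $T_1,T_2,\dots$ are i.i.d., and $N\mathbb P(|T_1|>B_N)$ has a positive finite limit. Thus there are constants $A_N$ such that

$$\frac{T_1+\dots+T_N-A_N}{B_N}\ \xrightarrow{d}\ Z, \tag{12}$$

where $Z$ is stable of type $(\alpha,\omega)$.

**Conditioning on the observations.** We show that (12) also holds under $\mathbb P_{\boldsymbol x}$ for almost every $\boldsymbol x$. Fix $\zeta\in\mathbb R$, and let

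$$z_{N,j}=\mathbb E[e^{\mathrm i\zeta T_j/B_N}\mid\boldsymbol X]-1 .$$

This is a function of $(L_j,\eta_j)$, so for fixed $N$ these variables are i.i.d. In what follows, constants may depend on $\zeta$. By (11),

$$|z_{N,j}|\le C\,p_{L_j}\min(1,H_j/B_N).$$

Distinguishing the cases $H_j\ge B_N^{1/2}$ and $H_j<B_N^{1/2}$ gives

$$|z_{N,j}|\le C(\log N)^{-2}. \tag{13}$$

Since $\alpha<2$, summing over the lengths with $H\le B$ and with $H>B$ gives

$$\mathbb E\big[p_L^2\min(1,H^2/B^2)\big]\le CB^{-\alpha}(\log B)^{-3\beta-4}$$

for large $B$. Therefore

$$N\,\mathbb E|z_{N,1}|^2\le C(\log N)^{-2}. \tag{14}$$

Apply Bernstein's inequality to the real and imaginary parts, using (13) and (14). For each $\varepsilon>0$ we obtain

$$\mathbb P\Big(\Big|\sum_{j=1}^N(z_{N,j}-\mathbb Ez_{N,j})\Big|>\varepsilon\Big)\le4\exp\big(-c_\varepsilon(\log N)^2\big).$$

The same bound holds with $|z_{N,j}|^2$ in place of $z_{N,j}$. These bounds are summable in $N$. Hence, almost surely,

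$$\sum_{j=1}^Nz_{N,j}-N\,\mathbb Ez_{N,1}\to0,\qquad\sum_{j=1}^N|z_{N,j}|^2\to0 .$$

Using $\log(1+z)=z+O(|z|^2)$, together with (13) and (14), we conclude that

$$\frac{\prod_{j=1}^N(1+z_{N,j})}{(1+\mathbb Ez_{N,1})^N}\to1\quad\text{almost surely}.$$

The numerator and denominator are the conditional and unconditional characteristic functions of $(T_1+\dots+T_N)/B_N$ at $\zeta$. By Fubini's theorem, for almost every $\boldsymbol x$ the conditional characteristic function of the left side of (12) converges to that of $Z$ at Lebesgue-almost every $\zeta$. This implies convergence in law.

**Incomplete blocks.** Let $N(n)$ be the number of blocks of positive index completed by time $n$. Then $N(n)/n\to1/\mathbb EL$ almost surely, so $B_{N(n)}/B_n$ tends to a positive constant. Up to a function of $\boldsymbol X$, the sum $S_n$ equals $T_1+\dots+T_{N(n)}$ plus contributions from block 0 and from block $N(n)+1$.

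The first contribution is bounded given $\boldsymbol X$. The second vanishes unless its block contains a rare label, and its absolute value is at most $H_{N(n)+1}$. By (11), the conditional probability that it exceeds $\varepsilon B_n$ in absolute value is at most

$$2\sup\{p_\ell:\ \ell^{1+\kappa}>\varepsilon B_n\}\to0 .$$

Thus $S_n$, centered by a function of $\boldsymbol X$ and divided by $B_n$, converges conditionally to a law of type $(\alpha,\omega)$. An affine change of the normalization gives any prescribed law of this type. □

**Proof of Theorem 2.** Write $r=r(s,\theta)\ge1$ and $r'=\min(r,2)$. If $r'=1$, condition (4) with exponent $r'$ is immediate. Otherwise $\theta>0$ and

$$\frac{r'}{s}+\frac{r'-1}{2\theta}\le1 .$$

Since $\xi^{2\theta}\le e^{\theta F}$, Hölder's inequality gives (4) with exponent $r'$. Theorem 3 now proves (i) and the necessity in (ii).

For sufficiency, normal laws are attained with $\boldsymbol f=0$, two labels, and $g(x,y)=\mathbf 1(y=1)$. For $\alpha\in[r,2)$, apply Theorem 4 with

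$$\beta=\max(\alpha,\,1+2\theta),\qquad\kappa=\beta/\alpha-1 .$$

Then $\theta\le(\beta-1)/2$, so the exponential moment is finite. If $\beta=\alpha$, which is always the case for $s=\infty$, then $\kappa=0$ and $g(x,y)=\mathbf 1(y=1)$. Otherwise $\beta=1+2\theta$ and $\kappa\le\beta/r-1=2\theta/s$, so that $\kappa s\le\beta-1$. In both cases the model belongs to $\mathcal C(s,\theta)$. □

**Hypothesis testing.** The test of Sinn and Chen (2013) compares the standardized sum with normal quantiles. In the model of Theorem 4, even with exact conditional moments, this statistic degenerates:

$$U_n=\frac{S_n-\mathbb E_{\boldsymbol x}S_n}{\sqrt{\operatorname{Var}_{\boldsymbol x}S_n}}\to0\quad\text{in }\mathbb P_{\boldsymbol x}\text{-probability, for almost every }\boldsymbol x .$$

Indeed, the stable limit has infinite variance, so $\operatorname{Var}_{\boldsymbol x}S_n/B_n^2\to\infty$ by Fatou's lemma. Hence $U_n-d_n\to0$ in probability for some numbers $d_n$. The $U_n$ are centered and bounded in $L^2$, which forces $d_n\to0$. With this model as the null hypothesis, the rejection probability therefore tends to zero at every nominal level.

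## 5 CONCLUSIONS

For ergodic observations, the moments of the functional and of the features determine exactly which conditional limit laws are attainable. These are the stable laws of index at least $\min\{2,r(s,\theta)\}$. The Central Limit Theorem holds throughout the class $\mathcal C(s,\theta)$ if and only if $r(s,\theta)\ge2$.

The threshold is sharp over the class of ergodic observation processes. It is not a necessary condition for an individual model, and the examples are not claimed to satisfy the concentration assumption that Sinn and Chen (2013) use for their variance limit.

Two questions remain open. The first is how the attainable indices change under a prescribed mixing rate of the observations. The second is whether non-stable limits appear under (4) when the conditional laws are only required to converge in probability.
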